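\documentclass[12pt]{article}
\usepackage{times}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mean}{\mathfrak{m}}
\newcommand{\rad}{\mathfrak{r}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Largest Ball Around the Empirical Mean Embedding:\\
Exact Radius and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy compression of an empirical measure in a finite dimensional reproducing
kernel Hilbert space is governed by the largest ball around the empirical mean
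embedding that fits into the convex hull of the embedded sample. For a kernel
bounded by one, Gr\"unew\"alder proved that the radius is at least $\lambda/8$
once the sample size is of order $\lambda^{-6}$, where $\lambda$ is the smallest
non-zero eigenvalue of the covariance operator. We determine the worst-case
radius, including its leading constant, as the dimension $d$ grows. A ball is
guaranteed from the sharp threshold $n=\lambda^{-1}\log d$ onwards, and its
radius follows an explicit curve. For symmetric distributions there is a second
sharp threshold at twice this sample size, beyond which the worst-case radius is
$(\lambda-2\log d/n)^{1/2}$. We also give finite sample bounds that adapt to the
distribution, and optimal exponents under density and Lipschitz assumptions. The
main tool is a dimension-free inequality, with optimal leading constant, for the
second moment carried by a half-space that the sample misses. Its proof uses
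rate-distortion theory.
\end{abstract}

\section{Introduction}
A large sample can often be replaced by a few weighted points without harming
inference. Reproducing kernel Hilbert spaces (RKHSs) turn the search for such
points into a problem of convex geometry. Let $k$ be a kernel on $\X$ with finite
dimensional RKHS $\cH$ and feature map $\phi(x)=k(x,\cdot)$. Let
$X,X_1,\ldots,X_n$ be i.i.d.\ with law $P$ and write $P_n$ for the empirical
measure. The objects of interest are
\[
\mean=E\,\phi(X),\qquad \mean_n=\frac1n\sum_{i=1}^n\phi(X_i),\qquad
C_n=\mathrm{ch}\,\{\phi(X_i):i\le n\},
\]
where ch denotes the convex hull. Kernel herding and the conditional gradient
method (CGM) approximate $\mean_n$ with few vertices of $C_n$. Their guarantees
depend on the radius $r_n$ of the largest ball around $\mean_n$ in $C_n$, taken
within the affine subspace that carries $\phi(X)$.

The two main theorems of Gr\"unew\"alder \cite{GRU} are high probability lower
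bounds on $r_n$. In this paper we replace both by optimal bounds. We scale the
kernel so that $\|k\|_\infty\le1$. The rank of the centered covariance operator
is denoted by $d$, and $\lambda>0$ is a lower bound on its non-zero eigenvalues.
We always have $d\lambda\le1$.

\subsection{The worst-case radius}
For $\|k\|_\infty=1$, Theorem 2 of \cite{GRU} gives a ball of radius $\lambda/2$
around $\mean$ in the population convex set. It also gives $r_n\ge\lambda/8$ with
probability $1-q$, provided $n$ exceeds a threshold that is larger than
$1536^2\lambda^{-6}$. Theorem \ref{thm:cov} below reaches the same conclusion for
\[
n\ge 10\,\lambda^{-1}\log((d+1)/q).
\]
For $q\le1/2$ and $n<\lambda^{-1}\log(d/2q)$ no positive radius can be guaranteed.

Our main result, Theorem \ref{thm:exact}, identifies the constants. Suppose that
$d\to\infty$, $n\lambda/\log d\to c$ and $d\lambda\to\beta$. The largest radius
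that can be guaranteed for all kernels and distributions is then
\[
\Bigl(\theta(c)\wedge\frac1{1+\sqrt{1-\beta}}+o(1)\Bigr)\lambda .
\]
Here $\theta(c)=0$ for $c\le1$, and for $c>1$ it is the root in $(0,1)$ of
$c(1-\theta+\theta\log\theta)=1$. For example, when $d\lambda\to0$ the full
population radius $\lambda/2$ is reached at $c=2/(1-\log2)\approx6.52$ and not
earlier.

\subsection{Bounds that adapt to the distribution}
A radius of order $\lambda$ is much smaller than the standard deviation
$\lambda^{1/2}$. The loss is caused by skewness. Theorem \ref{thm:cov} and
Corollary \ref{cor:semi} show that $r_n$ is at least of order $\lambda^{1/2}$
whenever, in every direction, a fixed fraction of the variance lies above the
mean. The sample size that is needed is still of order $\lambda^{-1}\log d$. For
symmetric distributions of $\phi(X)-\mean$ we again obtain the exact worst case,
\[
\bigl(\sqrt{(1-2/c)_+}+o(1)\bigr)\lambda^{1/2}.
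\]

These statements do not follow from control of the empirical covariance operator,
which cannot tell on which side of the mean the sample lies. We prove a one-sided
inequality instead (Proposition \ref{prop:miss}). Roughly, it says that if the
sample misses a half-space, then the second moment carried by this half-space in
its normal direction is at most $(1+o(1))\log n/n$. The inequality holds
simultaneously for all directions in any separable Hilbert space.

\subsection{Assumptions on the density}
Theorem 1 of \cite{GRU} concerns Lipschitz functions on $[0,1]^l$ and a density
that is bounded away from zero. In terms of the smallest Mercer eigenvalue
$\tilde\lambda$, it provides a radius of order $\tilde\lambda^{(l+1)/2}$ from a
sample of order $\tilde\lambda^{-(l+1)^2}$. For the Mercer decomposition with
respect to Lebesgue measure, Theorem \ref{thm:density} gives
\[
r_n\gtrsim\tilde\lambda^{(l+1)/(l+2)}\qquad\text{for}\qquad
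n\gtrsim\tilde\lambda^{-l/(l+2)}\log d .
\]
Both orders are optimal, and both exponents are below one in absolute value for
every $l$. For an arbitrary reference measure we keep the order of the radius in
\cite{GRU} and reduce the sample size to $\tilde\lambda^{-l/2}\log d$.

\subsection{Literature}
The role of an interior ball for the CGM and for herding goes back to
\cite{BT,CWS}. Its existence in finite dimensional RKHSs was shown in \cite{BLO}
and quantified in \cite{GRU}.

The closest general results on random polytopes are those of Gu\'edon et al.\
\cite{GKKMR} and of Hayakawa, Lyons and Oberhauser \cite{HLO}. In particular,
\cite[Thm.24]{HLO} shows for symmetric distributions that the hull of order
$d/\alpha$ points contains half of the region of Tukey depth $\alpha$. Under our
assumptions all points other than the mean can have depth $O(\lambda)$, so this
route needs $n$ of order $d/\lambda$ where we need $\log d/\lambda$. Recently,
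Hayakawa \cite{HAY} bounded the distance from $\mean$ to $C_n$ by $O(d/n)$.

The first part of Theorem \ref{thm:cov} is a short combination of known tools.
These are the matrix Chernoff inequality \cite{TROPP}, used as in \cite{CDL}, and
the idea behind the Bhatia--Davis variance bound \cite{BD}. Matrix inequalities
also give a ball of radius of order $\lambda^{1/2}$ in the \emph{absolute} convex
hull of the centered sample, but not in $C_n$. The optimistic rates of \cite{SST},
applied to the squared hinge loss, give a relative of Proposition \ref{prop:miss}
with $\log^3n$ in place of $\log n$. For absolute moments, a single logarithm with
an unspecified constant is obtained in \cite{RUD,GR}. The exact threshold requires
the leading constant one, and I am not aware of an earlier one-sided inequality
that has it.

The proof of Proposition \ref{prop:miss} borrows the supersample of Steinke and
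Zakynthinou \cite{SZ}. Chaining with mutual information was introduced in
\cite{AAV}, and rate-distortion integrals are used for suprema of processes by Liu
\cite{LIU}; see also \cite{ZAD}. Lemma \ref{lem:mix} is a form of the classical
optimality condition for the rate-distortion function \cite{BER}. It is close in
spirit to the decompositions of Eldan \cite{ELD}, which control covariances rather
than tails.

\subsection{Preliminaries}
Let $\Sigma$ be the centered covariance operator and $V$ its range, so that
$d=\dim V\ge1$. Almost surely $\phi(X)-\mean\in V$. All balls are taken within
$\mean+V$, as in the proof of \cite[Thm.2]{GRU}. Comparing support functions gives
\begin{equation}\label{eq:rn}
r_n=\min_{h\in V,\|h\|=1}\Bigl(\max_{i\le n}h(X_i)-P_nh\Bigr).
\end{equation}
Since $\tr\Sigma+\|\mean\|^2=E\,k(X,X)$, we have
\begin{equation}\label{eq:trace}
d\lambda+\|\mean\|^2\le1 .
\end{equation}

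\paragraph{Standardized features.}
Let $\xi=\Sigma^{-1/2}(\phi(X)-\mean)\in V$ and $\zeta=(1,\xi)\in\R\oplus V$, and
define $\xi_i,\zeta_i$ from $X_i$ in the same way. Then $E(\zeta\otimes\zeta)=I$.
A function $F=a+h$ with $a\in\R$ and $h\in V$ satisfies
\begin{equation}\label{eq:lift}
F(X)=\ip v\zeta\ \text{ a.s.},\qquad v=(PF,\Sigma^{1/2}h),\qquad
PF^2=\|v\|^2\ge\lambda\|h\|^2 .
\end{equation}
Throughout, $K$ is any number with $\|\zeta\|^2\le K$ a.s. By \eqref{eq:lift} it
suffices that $\|F\|_\infty^2\le K\,PF^2$ for all such $F$. We can always take
$K=4/\lambda$, because \eqref{eq:trace} gives $\lambda+(1+\|\mean\|)^2\le4$.

We call $(k,P)$ \emph{symmetric} if $\phi(X)-\mean$ and $\mean-\phi(X)$ have the
same law. Both points $\mean\pm(\phi(X)-\mean)$ then lie in the unit ball a.s.
Hence $\|\phi(X)-\mean\|\le1$ and we can take $K=1+1/\lambda$.

\paragraph{Standard inequalities.}
Let $\Phi(\theta)=1-\theta+\theta\log\theta$, which decreases from $1$ to $0$ on
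$[0,1]$. We write $\chi$ for indicators and use the following four facts.
\begin{itemize}
\item[(F1)] \cite[Thm.1.1]{TROPP} Let $A_1,\ldots,A_n$ be i.i.d.\ positive
semi-definite matrices of size at most $d+1$ with $\|A_1\|_{op}\le B$ and
$EA_1\succeq\mu I$, $\mu>0$. For $\theta\in(0,1)$, we have
$n^{-1}\sum_iA_i\succeq\theta\mu I$ with probability at least
$1-(d+1)e^{-n\mu\Phi(\theta)/B}$.
\item[(F2)] With probability at least $1-q$,
$\|n^{-1}\sum_i\xi_i\|\le(K/n)^{1/2}(1+\sqrt{2\log(1/q)})$. This is the bounded
differences inequality, as the expected norm is at most $(K/n)^{1/2}$.
\item[(F3)] Multinomial counts are negatively associated \cite{JDP}. In
particular, $\Pr(N_j>a\text{ for all }j\le m)\le\prod_{j\le m}\Pr(N_j>a)$.
\item[(F4)] For probability measures $\nu,\mu$ and bounded measurable $f$, the
relative entropy satisfies $\KL(\nu\|\mu)\ge\int f\,d\nu-\log\int e^f\,d\mu$.
\end{itemize}

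\section{Controlling the empirical convex set and locating $\mean_n$}
We begin with a decomposition lemma and use it to prove the one-sided inequality.
We then derive the finite sample bounds on $r_n$ and finally the exact worst case.

\subsection{Sub-Gaussian mixtures}
A bounded random vector becomes sub-Gaussian at any prescribed scale after some
information about it has been revealed. The following lemma bounds the amount of
information, integrated over all scales. We write $H$ for entropy and
$I(\cdot\,;\cdot)$ for mutual information.

\begin{lemma}\label{lem:mix}
Let $J$ be a random variable with finitely many values and let $U$ be a function
of $J$ with values in the unit ball of a Hilbert space. For every $s>0$ there is a
finitely valued random variable $W_s$, defined jointly with $J$, such that
\begin{equation}\label{eq:subg}
\Pr\bigl(\ip{U-E(U|W_s)}y\ge x\bigm|W_s\bigr)\le e^{-x^2/(2s)}
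\qquad\text{for all }\|y\|\le1,\ x>0 .
\end{equation}
Moreover, $I_s=I(J;W_s)$ is non-increasing in $s$ and $\int_0^\infty I_s\,ds\le1/2$.
\end{lemma}
\begin{proof}
\textbf{(a)} Let $\mu$ be the law of $J$. For a law $\nu$ on the same finite set
let $a(\nu)=\int U\,d\nu$. Joint laws of $J$ and a finitely valued $W$ correspond
to finite mixtures $\mu=\sum_wp_w\nu_w$ with $p_w>0$, and
$I(J;W)=H(\mu)-\sum_wp_wH(\nu_w)$. Define
\[
\Psi(s)=\sup_W\Bigl(\sum_wp_w\|a(\nu_w)\|^2-2s\,I(J;W)\Bigr).
\]
The map $\nu\mapsto\|a(\nu)\|^2+2sH(\nu)$ is continuous on a finite dimensional
simplex, so the convex hull of its graph is compact. The supremum is therefore
attained. Let $W_s$ be a maximizer.

\textbf{(b)} Let $\nu=\nu_w$ be a component of the optimal mixture and let
$\nu'\ll\nu$. For small $\tau>0$, $\nu''=\nu+\tau(\nu-\nu')/(1-\tau)$ is a law and
$\nu=\tau\nu'+(1-\tau)\nu''$. Splitting $\nu$ in this way changes the objective by
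$p_w$ times
\[
\tau\bigl(\|a(\nu')-a(\nu)\|^2-2s\KL(\nu'\|\nu)\bigr)
+(1-\tau)\bigl(\|a(\nu'')-a(\nu)\|^2-2s\KL(\nu''\|\nu)\bigr).
\]
The second term is $O(\tau^2)$ and the sum cannot be positive. Letting $\tau\to0$
gives $\|a(\nu')-a(\nu)\|^2\le2s\KL(\nu'\|\nu)$. If the event
$\{\ip{U-a(\nu)}y\ge x\}$ has $\nu$-probability $p>0$, let $\nu'$ be $\nu$
conditioned on it. Then $x^2\le2s\log(1/p)$, which is \eqref{eq:subg}.

\textbf{(c)} As a supremum of affine functions, $\Psi$ is convex, and $-2I_s$ is a
subgradient at $s$. Hence $I_s$ is non-increasing and
$2\int_{s_0}^{s_1}I_s\,ds=\Psi(s_0)-\Psi(s_1)$ for $0<s_0<s_1$. The claim follows
because $0\le\Psi\le1$.
\end{proof}

\subsection{Half-spaces that the sample misses}
The next proposition rests on a comparison. If the sample avoids a half-space,
then knowing the normal up to a small error identifies many points that were not
sampled, and this requires information. Lemma \ref{lem:mix} limits how much
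information is needed to know the normal that well.

\begin{proposition}\label{prop:miss}
Let $Y,Y_1,\ldots,Y_n$ be i.i.d.\ with values in the unit ball of a separable
Hilbert space. Let $r>0$, $q\in(0,1)$, $0<\varepsilon\le1/10$ and
\[
\cL=\log\frac{1+nE\|Y\|^2}q+\frac4{\varepsilon^2}\log\frac1\varepsilon .
\]
With probability at least $1-q$, every $u$ with $\|u\|\le1$ and
$\max_{i\le n}\ip u{Y_i}<(1-2\varepsilon)r$ satisfies
\begin{equation}\label{eq:miss}
g(u):=E\bigl(\ip uY^2\chi\{\ip uY>r\}\bigr)
\le\frac{\cL}{(1-8\varepsilon)n}+\varepsilon r^2 .
\end{equation}
\end{proposition}
\begin{proof}
We may assume $r<1$, since otherwise $g=0$. Let $v$ be the right side of
\eqref{eq:miss} and set
\[
n_0=1+nE\|Y\|^2,\quad R=\lceil1/\varepsilon\rceil,\quad
\Lambda=\frac{\log n_0}{(1-2\varepsilon)^2}+\frac4{\varepsilon^2}\log\frac1\varepsilon,
\quad\gamma=e^{-\varepsilon^2\Lambda}.
\]
These choices give
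\begin{equation}\label{eq:par}
\gamma\le\varepsilon^4,\qquad R\gamma\log(1/\varepsilon)\le\varepsilon,\qquad
e^{-(1-2\varepsilon)^2\Lambda}\le\varepsilon/n_0 .
\end{equation}

\textbf{(a) Conditioning on failure.}
By Fatou's lemma $g$ is lower semicontinuous. For a given sample, the vectors $u$
that violate the claim thus form a relatively open subset of the unit ball. Fix a
dense sequence in the ball. The failure event $B$ is the event that some member of
the sequence violates the claim, and on $B$ we let $U$ be the first such member.
Both $B$ and $U$ are measurable functions of the sample. Suppose that
$\pi:=\Pr(B)>q$.

Realize the sample as $Y_i=Y_{iJ_i}$. Here $(Y_{ij})_{i\le n,j\le R}$ is an array
of independent copies of $Y$, and $J$ is uniform on $\{1,\ldots,R\}^n$ and
independent of the array. Let $Q=\Pr(\cdot\,|B)$ and $f_{ij}=\ip U{Y_{ij}}$. Under
$Q$, and given $J$ and the selected entries, the other entries are still
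independent copies of $Y$. Since $g(U)>v$,
\begin{equation}\label{eq:ghost}
E_Q\sum_{i,j}f_{ij}^2\chi\{f_{ij}>r\}>n(R-1)v\ge(1-\varepsilon)nRv .
\end{equation}
Given the array, let $\alpha$ be the fraction of values of $J$ for which $B$
occurs. Under $Q$ the array has density $\alpha/\pi$ with respect to its original
law. Hence $E_Q(1/\alpha)\le1/\pi$, and by Jensen's inequality
\begin{equation}\label{eq:alpha}
E_Q\log(1/\alpha)\le\log(1/q).
\end{equation}

\textbf{(b) A single level.}
In this step and the next we fix an array $(y_{ij})$ with $\alpha>0$ and work
under $Q$ given this array. Then $J$ is uniform on a set of size $\alpha R^n$ and
$U$ is a function of $J$, so Lemma \ref{lem:mix} applies. Let
$\cN(t)=\sum_{i,j}\Pr(f_{ij}>t)$.

Fix $t\ge r$. Put $s=t^2/(2\Lambda)$, $W=W_s$ and $a_{ij}=E(f_{ij}|W)$. By
\eqref{eq:subg},
\begin{equation}\label{eq:dev}
\Pr\bigl(\pm(f_{ij}-a_{ij})\ge xt\bigm|W\bigr)\le e^{-x^2\Lambda},\qquad x>0 .
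\end{equation}
The set $A=\{(i,j):a_{ij}>(1-\varepsilon)t\}$ is determined by $W$. Let $S$ be the
number of $i$ with $(i,J_i)\in A$. Every selected entry has
$f_{iJ_i}<(1-2\varepsilon)t$, so \eqref{eq:dev} gives $E(S|W)\le\gamma|A|$.

In contrast, keep $A$ fixed and let $J$ follow the uniform law $\mu_0$ on
$\{1,\ldots,R\}^n$. With $A_i$ denoting the $i$-th row of $A$,
\[
\int\varepsilon^S\,d\mu_0=\prod_{i\le n}\Bigl(1-(1-\varepsilon)\frac{|A_i|}R\Bigr)
\le e^{-(1-\varepsilon)|A|/R}.
\]
Let $\nu_W$ be the law of $J$ given $W$. Applying (F4) to $S\log\varepsilon$ and
using \eqref{eq:par},
\[
\KL(\nu_W\|\mu_0)\ge(1-\varepsilon)|A|/R-\gamma|A|\log(1/\varepsilon)
\ge(1-2\varepsilon)|A|/R .
\]
The left side has expectation $n\log R-H(J|W)=I_s+\log(1/\alpha)$. Therefore
\begin{equation}\label{eq:A}
E|A|\le\frac R{1-2\varepsilon}\bigl(I_s+\log(1/\alpha)\bigr).
\end{equation}

It remains to count the entries outside $A$. If
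$2\varepsilon t<a_{ij}\le(1-\varepsilon)t$, then \eqref{eq:dev} gives
$\Pr(f_{ij}>\varepsilon t|W)\ge1-\gamma\ge1/2$ and
\[
\Pr(f_{ij}>t|W)\le\gamma\le2\gamma\Pr(f_{ij}>\varepsilon t|W).
\]
If $a_{ij}\le2\varepsilon t$, then \eqref{eq:dev}, \eqref{eq:par} and
$f_{ij}\le\|y_{ij}\|$ give
\[
\Pr(f_{ij}>t|W)\le(\varepsilon/n_0)\,\chi\{\|y_{ij}\|>t\}.
\]
Adding the three contributions, we obtain for every $t\ge r$
\begin{equation}\label{eq:level}
\cN(t)\le\frac{R\,(I_{t^2/(2\Lambda)}+\log(1/\alpha))}{1-2\varepsilon}
+2\gamma\,\cN(\varepsilon t)+\frac\varepsilon{n_0}\sum_{i,j}\chi\{\|y_{ij}\|>t\}.
\end{equation}

\textbf{(c) Integrating over the levels.}
Let
\[
G=E\sum_{i,j}f_{ij}^2\chi\{f_{ij}>r\}=\int_0^12t\,\cN(t\vee r)\,dt .
\]
The right side of \eqref{eq:level} is non-increasing in $t$, so it bounds
$\cN(t\vee r)$ for all $t>0$. By Lemma \ref{lem:mix},
\[
\int_0^12t\,I_{t^2/(2\Lambda)}\,dt\le2\Lambda\int_0^\infty I_s\,ds\le\Lambda .
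\]
Furthermore,
$\int_0^12t\,\cN(\varepsilon t)\,dt\le\varepsilon^{-2}E\sum_{i,j}(f_{ij})_+^2
\le\varepsilon^{-2}(G+nRr^2)$. As $\gamma\le\varepsilon^4$, we arrive at
\begin{equation}\label{eq:G}
(1-2\varepsilon^2)\frac GR\le\frac{\Lambda+\log(1/\alpha)}{1-2\varepsilon}
+2\varepsilon^2nr^2+\frac\varepsilon{Rn_0}\sum_{i,j}\|y_{ij}\|^2 .
\end{equation}
The variables $W_s$ no longer appear, so they need not be chosen measurably in
the array.

\textbf{(d) Averaging over the array.}
We have $\KL(Q\|\Pr)=\log(1/\pi)$ and $e^x\le1+2x$ on $[0,1]$. Thus (F4) gives
$E_Q\sum_{i,j}\|Y_{ij}\|^2\le2Rn_0+\log(1/q)$. The last term of \eqref{eq:G}
therefore has $Q$-expectation at most
$2\varepsilon+\varepsilon^2\log(1/q)\le\varepsilon^2\cL$. Also,
$\Lambda+\log(1/q)\le\cL/(1-2\varepsilon)^2$. Combining \eqref{eq:ghost},
\eqref{eq:alpha} and \eqref{eq:G},
\[
(1-2\varepsilon^2)(1-\varepsilon)\,nv
<\frac{1+\varepsilon^2}{(1-2\varepsilon)^3}\,\cL+2\varepsilon^2nr^2 .
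\]
For $\varepsilon\le1/10$ we have
\[
\frac{(1-2\varepsilon)^3(1-2\varepsilon^2)(1-\varepsilon)}{1+\varepsilon^2}
\ge1-7\varepsilon-3\varepsilon^2\ge1-8\varepsilon,\qquad
\frac{2\varepsilon^2}{(1-2\varepsilon^2)(1-\varepsilon)}\le\varepsilon .
\]
This yields $v<v$, a contradiction. Hence $\Pr(B)\le q$.
\end{proof}

The leading constant cannot be lowered. Let $Y$ be uniform on $d$ orthonormal
vectors and let $n\sim c\,d\log d$ with $c<1$. By (F3), with probability tending
to one, one of these vectors $u$ is not sampled. It has $g(u)=1/d\sim c\log n/n$
for every $r\in(0,1)$.

\subsection{Bounds based on the covariance operator}
We measure the upper tails of the distribution by
\[
T(t)=\inf_{h\in V,\,h\ne0}E\bigl(Z_h^2\chi\{Z_h>t\}\bigr),\qquad
Z_h=\frac{h(X)-Ph}{\ip{\Sigma h}h^{1/2}},\qquad t\ge0 .
\]
In every direction, at least a fraction $T(t)$ of the variance lies more than $t$
standard deviations above the mean. We always have $T(t)\ge T(0)-t^2$, and
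$T(0)>0$ by compactness. In the symmetric case
$1=EZ_h^2\le t^2+2E(Z_h^2\chi\{Z_h>t\})$, so that
\begin{equation}\label{eq:Tsym}
T(t)\ge(1-t^2)/2 .
\end{equation}

\begin{theorem}\label{thm:cov}
Let $k$ be a measurable kernel with $\|k\|_\infty\le1$ and finite dimensional
RKHS, and let $q\in(0,1)$.
\begin{enumerate}
\item[(i)] For $\theta\in(0,1)$, we have $r_n\ge\theta(\lambda/K)^{1/2}$ with
probability at least $1-(d+1)e^{-n\Phi(\theta)/K}$. In particular,
$r_n\ge\lambda/8$ with probability at least $1-q$ whenever
$n\ge10\lambda^{-1}\log((d+1)/q)$.
\item[(ii)] Let $t>0$, $0<\varepsilon\le1/10$ and
$\cL=\log(2(1+nd/K)/q)+4\varepsilon^{-2}\log(1/\varepsilon)$. If
\begin{equation}\label{eq:cond}
T(t)>\frac{K\cL}{(1-8\varepsilon)n}+\varepsilon t^2,
\end{equation}
then with probability at least $1-q$,
\[
r_n\ge\lambda^{1/2}\Bigl((1-2\varepsilon)t-(K/n)^{1/2}\bigl(1+\sqrt{2\log(2/q)}\bigr)\Bigr).
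\]
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{(a)} By (F1), $n^{-1}\sum_i\zeta_i\otimes\zeta_i\succeq\theta I$ with the
probability stated in (i). For a unit vector $h\in V$ let $F=\max_ih(X_i)-h$ and
let $v$ be its coefficient vector in \eqref{eq:lift}. Then
$0\le F(X_i)\le K^{1/2}\|v\|$ for all $i$, and
\[
\max_{i\le n}h(X_i)-P_nh=P_nF\ge\frac{P_nF^2}{K^{1/2}\|v\|}
\ge\frac{\theta\|v\|}{K^{1/2}}\ge\theta(\lambda/K)^{1/2}.
\]
Now use \eqref{eq:rn}. For the special case take $K=4/\lambda$ and $\theta=1/4$,
and note that $\Phi(1/4)>0.4$.

\textbf{(b)} Apply Proposition \ref{prop:miss} to $Y=\xi/K^{1/2}$ with
$r=t/K^{1/2}$ and failure probability $q/2$. Here $E\|Y\|^2=d/K$. For a unit
vector $h\in V$ let $u=\Sigma^{1/2}h/\|\Sigma^{1/2}h\|$, so that $\ip u\xi=Z_h$
and $g(u)\ge T(t)/K$. By \eqref{eq:cond}, no such $u$ satisfies \eqref{eq:miss}.
On the event of the proposition we therefore have
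$\max_i\ip u{\xi_i}\ge(1-2\varepsilon)t$ for all these $u$. Consequently,
\[
\max_{i\le n}h(X_i)-P_nh\ge\|\Sigma^{1/2}h\|
\Bigl((1-2\varepsilon)t-\Bigl\|\frac1n\sum_{i=1}^n\xi_i\Bigr\|\Bigr)_+ .
\]
Part (ii) follows from (F2) and \eqref{eq:rn}.
\end{proof}

\begin{corollary}\label{cor:semi}
Let $T_0=T(0)$. There is a universal constant $c_0$ such that
\[
\Pr\Bigl(r_n\ge\tfrac12(T_0\lambda)^{1/2}\Bigr)\ge1-q\qquad\text{whenever}\qquad
n\ge\frac{c_0K}{T_0}\log\frac{2d}{qT_0}.
\]
In the symmetric case $T_0=1/2$, and the radius exceeds $\lambda^{1/2}/3$.
\end{corollary}
\begin{proof}
Take $\varepsilon=1/10$ and $t=0.8\,T_0^{1/2}$. Then
$T(t)-\varepsilon t^2\ge T_0-1.1t^2>T_0/4$. By Theorem \ref{thm:cov}(ii) it
suffices that
\[
5K\cL/n\le T_0/4\qquad\text{and}\qquad
(K/n)^{1/2}\bigl(1+\sqrt{2\log(2/q)}\bigr)\le0.14\,T_0^{1/2}.
\]
Both left sides decrease in $n/K$. At the stated value of $n/K$ we have
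$\cL=O(\log c_0\cdot\log(2d/(qT_0)))$, so both inequalities hold for large $c_0$.
\end{proof}

\subsection{Bounds based on the density}
Under the assumptions of \cite[Thm.1]{GRU} the constant $K$ can be estimated
directly. The eigenvalue condition below says that the Mercer eigenvalues of $k$
with respect to $\mu$ are at least $\tilde\lambda$. The statement is invariant
under rescaling $k$.

\begin{theorem}\label{thm:density}
Let $\X=[0,1]^l$, $\bm1\in\cH$ and $\dim\cH=d+1\ge2$. Let $P$ have a density that
is at least $b>0$. Assume that for a Borel probability measure $\mu$, some
$\tilde\lambda>0$ and all $h\in\cH$, $x,y\in\X$,
\[
|h(x)-h(y)|\le L\|h\|\|x-y\|\qquad\text{and}\qquad
\int h^2\,d\mu\ge\tilde\lambda\|h\|^2 .
\]
Put $D=L\sqrt l$. If $\mu$ is Lebesgue measure, then with probability at least
$1-q$,
\[
r_n\ge\frac b4\,\frac{\tilde\lambda^{(l+1)/(l+2)}}{D^{l/(l+2)}}\qquad\text{whenever}\qquad
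n\ge\frac{28}b\Bigl(\frac{D^2}{\tilde\lambda}\Bigr)^{l/(l+2)}\log\frac{d+1}q .
\]
For arbitrary $\mu$, with probability at least $1-q$,
\[
r_n\ge\frac b8\,\frac{\tilde\lambda^{(l+1)/2}}{(2D)^l}\qquad\text{whenever}\qquad
n\ge\frac{28}b\Bigl(\frac{4D^2}{\tilde\lambda}\Bigr)^{l/2}\log\frac{d+1}q .
\]
\end{theorem}
\begin{proof}
\textbf{(a)} Only constants have variance zero, so $V$ is the orthogonal
complement of $\bm1$. Let $F=a+h$ with $a\in\R$ and $h\in V$, $\|h\|=1$. Then
$\|F\|\ge1$ and $\int F^2d\mu\ge\tilde\lambda$. Choosing $a$ so that $F$ has a
zero shows that $\tilde\lambda\le D^2$.

For general $a$, let $M=\|F\|_\infty=|F(x_0)|$ and $s=1\wedge(M/2D)$. The set
$(1-s)x_0+s\X$ lies in $\X$, has volume $s^l$, and $|F|\ge M-sD\ge M/2$ on it.
Hence
\begin{equation}\label{eq:nik}
b^{-1}PF^2\ge\int F^2\,dx\ge(M/2)^2\bigl(1\wedge(M/2D)\bigr)^l .
\end{equation}

\textbf{(b)} Let $\mu$ be Lebesgue measure. If $M\le2D$, then \eqref{eq:nik} and
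$\int F^2dx\ge\tilde\lambda$ give
\[
(M/2)^2\le D^{2l/(l+2)}\Bigl(\int F^2dx\Bigr)^{2/(l+2)}
\le(D^2/\tilde\lambda)^{l/(l+2)}\int F^2dx .
\]
If $M>2D$, the outer inequality holds because $D^2\ge\tilde\lambda$. We can thus
take $K=(4/b)(D^2/\tilde\lambda)^{l/(l+2)}$. Choosing $a=-Ph$ shows that we can
take $\lambda=b\tilde\lambda$.

\textbf{(c)} For arbitrary $\mu$ we have $M\ge\tilde\lambda^{1/2}$. Then
\eqref{eq:nik} gives $M^2\le K\,PF^2$ with $K=(4/b)(4D^2/\tilde\lambda)^{l/2}$,
and we can take $\lambda=\tilde\lambda/K$. In both cases the claim follows from
Theorem \ref{thm:cov}(i) with $\theta=1/2$, since $\Phi(1/2)>1/7$.
\end{proof}

\subsection{The exact worst-case radius}
Fix $q\in(0,1)$. For $0<\lambda\le1/d$, consider all pairs $(k,P)$ with
$\|k\|_\infty\le1$ and finite dimensional RKHS for which $\Sigma$ has rank $d$ and
non-zero eigenvalues at least $\lambda$. Let $\rad(n,d,\lambda)$ be the supremum
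of the $r\ge0$ such that $\Pr(r_n\ge r)\ge1-q$ for all these pairs. Define
$\rad_{sym}(n,d,\lambda)$ in the same way using only symmetric pairs. Recall that
$\theta(c)=0$ for $c\le1$ and $c\,\Phi(\theta(c))=1$ for $c>1$.

\begin{theorem}\label{thm:exact}
Let $d\to\infty$, and let $n$ and $\lambda\le1/d$ depend on $d$ in such a way that
$n\lambda/\log d\to c\in(0,\infty)$ and $d\lambda\to\beta\in[0,1]$. Then
\[
\frac{\rad(n,d,\lambda)}\lambda\longrightarrow\theta(c)\wedge\frac1{1+\sqrt{1-\beta}}
\qquad\text{and}\qquad
\frac{\rad_{sym}(n,d,\lambda)}{\lambda^{1/2}}\longrightarrow\sqrt{(1-2/c)_+}\,.
\]
\end{theorem}
\begin{proof}
The upper bounds are provided by Examples 1--3 in Section \ref{sec:ex}. Here we
prove the lower bounds.

\textbf{(a) The symmetric case.}
We may assume $c>2$. Fix $t>0$ with $t^2<1-2/c$ and take $K=1+1/\lambda$. Then
$nd/K=O(d\log d)$. For fixed $\varepsilon$ we thus have $K\cL/n\le(1+o(1))/c$ in
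Theorem \ref{thm:cov}(ii). By \eqref{eq:Tsym}, $T(t)\ge(1-t^2)/2>1/c$. Hence, for
small $\varepsilon$ and large $d$, condition \eqref{eq:cond} holds for all
symmetric pairs. Since $K/n\to0$, we get
$\liminf\rad_{sym}/\lambda^{1/2}\ge(1-2\varepsilon)t$. Now let $\varepsilon\to0$
and $t^2\to1-2/c$.

\textbf{(b) Isolating the long features.}
In the general case we may assume $c>1$. Theorem \ref{thm:cov}(i) with
$K=4/\lambda$ would miss the threshold by a factor of four. We show that features
with $\|\zeta\|^2$ noticeably above $1/\lambda$ only affect a subspace of bounded
dimension.

Let $\rho=1/(1+\sqrt{1-\beta})$. Fix $0<\theta<\theta(c)$ and $\eta>0$ so small
that $c(1-\eta)\Phi(\theta)>1+2\eta$. Consider an arbitrary sequence of pairs
$(k,P)$, with $d$ large enough that $\lambda\le\eta$. Let $\Pi_V$ be the
orthogonal projection onto $V$, and let $e\in V$ be a unit vector whose span
contains $\Sigma^{-1/2}\Pi_V\mean$. The vectors $\xi$ and
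$\Sigma^{-1/2}\Pi_V\phi(X)$ have the same component orthogonal to $e$. Therefore
$\|\xi\|^2\le1/\lambda+\ip e\xi^2$.

The event $A=\{\ip e\xi^2>\eta/\lambda\}$ has probability at most $\lambda/\eta$,
and outside of $A$ we have $\|\zeta\|^2\le(1+2\eta)/\lambda$. The operator
$\Gamma=E(\chi A\;\zeta\otimes\zeta)$ satisfies $0\preceq\Gamma\preceq I$. Since
$\|\zeta\|^2\le4/\lambda$, it also satisfies $\tr\Gamma\le4/\eta$. Let $\Pi$ be
the projection onto the eigenvectors of $\Gamma$ with eigenvalue above $\eta$. Its
rank is at most $4/\eta^2$. Write $\Pi^\perp=I-\Pi$.

\textbf{(c) A weighted Gram matrix.}
Let $\omega=\rho$ on $A$ and $\omega=1$ otherwise, with corresponding values
$\omega_i$ for the sample. Define
\[
S_n=\frac1n\sum_{i=1}^n\omega_i\,\zeta_i\otimes\zeta_i,\qquad
S=ES_n=I-(1-\rho)\Gamma\succeq\rho I .
\]
The operator $S$ commutes with $\Pi$, and
\[
E\|(S_n-S)\Pi\|_{HS}^2\le\frac1nE\bigl(\|\zeta\|^2\|\Pi\zeta\|^2\bigr)
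\le\frac{16}{\eta^2n\lambda}\to0 .
\]
Hence $S_n-\Pi S\Pi-\Pi^\perp S_n\Pi^\perp\to0$ in operator norm, in probability.

On the range of $\Pi^\perp$ we discard the summands for which $A$ occurs. What
remains is an average of i.i.d.\ positive semi-definite matrices with norm at most
$(1+2\eta)/\lambda$ and mean at least $(1-\eta)I$. By (F1),
$\Pi^\perp S_n\Pi^\perp\succeq(1-\eta)\theta\,\Pi^\perp$ except with probability
\[
(d+1)\exp\bigl(-n\lambda(1-\eta)\Phi(\theta)/(1+2\eta)\bigr)\to0 .
\]
Thus, with probability tending to one, $S_n\succeq\tau I$ for
$\tau=(\rho\wedge\theta)-2\eta$. We may assume $\tau>0$. By \eqref{eq:trace} and
$E\|\mean_n-\mean\|^2\le1/n$, we also have
$1+\lambda+\|\mean_n\|\le(1+\eta)/\rho$ with probability tending to one.

\textbf{(d) The radius.}
Suppose both events occur. Let $h\in V$ be a unit vector, $F=\max_ih(X_i)-h$, and
let $v$ be the coefficient vector of $F$, so that $\|v\|\ge\lambda^{1/2}$. We claim
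that $P_nF\ge\tau\lambda/(1+\eta)$. This is clear if $P_nF>\lambda$. Otherwise,
for every $i$,
\[
0\le F(X_i)=P_nF+\ip h{\mean_n}-h(X_i)\le\frac{1+\eta}\rho
\le\frac{(1+\eta)\|v\|}{\rho\,\lambda^{1/2}} .
\]
For sample points outside of $A$ we have the further bound
$F(X_i)\le\|v\|\|\zeta_i\|\le(1+\eta)\|v\|/\lambda^{1/2}$. In either case
$\omega_iF(X_i)\le(1+\eta)\|v\|/\lambda^{1/2}$. It follows that
\[
\tau\|v\|^2\le\ip{S_nv}v=\frac1n\sum_{i=1}^n\omega_iF(X_i)^2
\le\frac{(1+\eta)\|v\|}{\lambda^{1/2}}\,P_nF,
\]
which proves the claim. By \eqref{eq:rn}, $\Pr(r_n\ge\tau\lambda/(1+\eta))\to1$.
The sequence of pairs was arbitrary, so $\liminf\rad/\lambda\ge\tau/(1+\eta)$.
Finally, let $\eta\to0$ and $\theta\to\theta(c)$.
\end{proof}

\section{Consequences for the CGM and kernel herding}
We recall the standard passage from a ball to a rate \cite{BT,CWS}, with constants
for our normalization. Let $r_n\ge r>0$. Given the current error $w$, both
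algorithms select a vector $z=\phi(X_i)-\mean_n$ that minimizes $\ip wz$. Thus
$\ip wz\le-r\|w\|$ and $\|z\|\le2$.

The CGM with exact line search moves to the point of smallest norm between $w$ and
$z$. Its squared norm is
\[
\frac{\|w\|^2\|z\|^2-\ip wz^2}{\|w-z\|^2}\le(1-r^2/4)\|w\|^2 .
\]
With $t$ points the error is therefore at most $2e^{-(t-1)r^2/8}$. Herding
replaces the unnormalized error $w$ by $w+z$, which does not increase the norm
when $\|w\|\ge2/r$. Its error with $t$ points is therefore at most $(2+2/r)/t$.
Theorem \ref{thm:cov} and Corollary \ref{cor:semi} now give the following.

\begin{corollary}
There is a universal constant $c_1$ such that, for
$n\ge c_1\lambda^{-1}\log(2d/q)$ and with probability at least $1-q$, the CGM
reaches the error $n^{-1/2}$ with $O(\lambda^{-2}\log n)$ points and herding
reaches it with $O(\lambda^{-1}n^{1/2})$ points. In the symmetric case these
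numbers are $O(\lambda^{-1}\log n)$ and $O(\lambda^{-1/2}n^{1/2})$.
\end{corollary}

\section{Examples: Matching upper bounds}\label{sec:ex}
In the first three examples $\X$ is the unit ball of $\R^d$, $k(x,y)=\ip xy$ and
$\Sigma=\lambda I$ with $d\lambda\le1$. We write $e_1,\ldots,e_d$ for the standard
basis and $\sigma_1,\ldots,\sigma_d$ for independent uniform signs. Limits are
taken as in Theorem \ref{thm:exact}.

\subsection{Example 1: A simplex with rare vertices}
Let $p=\lambda/(1+\lambda)$, $p_1=\ldots=p_d=p$ and $p_0=1-dp\ge p$. Identify
$\R^d$ with the mean zero functions in $L^2(\{0,\ldots,d\},(p_i))$ and let
$v_i=\chi\{i\}/p_i-1$. Then $\ip f{v_i}=f(i)$ for all such functions $f$. Hence
\[
\ip{v_i}{v_j}=\delta_{ij}/p_i-1,\qquad\sum_ip_iv_i=0,\qquad
\sum_ip_i\,v_i\otimes v_i=I .
\]
Let $X=\lambda^{1/2}v_i$ with probability $p_i$. These points lie in the unit ball
and $\Sigma=\lambda I$. Let $N_j$ count how often vertex $j$ is sampled. For
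$j\ge1$ the unit vector $h=-\lambda^{1/2}v_j$ takes the value
$\lambda-(1+\lambda)\delta_{ij}$ at vertex $i$. By \eqref{eq:rn},
\[
r_n\le(1+\lambda)\min_{1\le j\le d}N_j/n .
\]
Since $1-p\ge e^{-\lambda}$, (F3) gives $\Pr(r_n>0)\le\exp(-de^{-n\lambda})$. If
this probability is at least $1-q\ge1/2$, then $de^{-n\lambda}\le2q$. In other
words, $n\ge\lambda^{-1}\log(d/2q)$ is necessary for any positive radius.

Now let $\theta(c)<\theta<1$, so that $c\,\Phi(\theta)<1$. With
$m=\lfloor\theta np\rfloor$, Stirling's formula gives
\[
\Pr(N_1=m)\ge\frac{((n-m)p)^m}{m!}(1-p)^n=e^{-np(\Phi(\theta)+o(1))}
=d^{-c\Phi(\theta)+o(1)} .
\]
By (F3), $\min_{j\ge1}N_j\le m$ with probability tending to one, and then
$r_n\le\theta\lambda$. Thus $\limsup\rad/\lambda\le\theta(c)$.

\subsection{Example 2: A single skewed direction}
Let $m=(1-d\lambda)^{1/2}$, $r=\lambda/(1+m)$, $a=m+r$ and $p=r/(1+a)$. With
probability $p$ let $X=-e_1$. Otherwise let $X=(a,s\sigma_2,\ldots,s\sigma_d)$,
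where $(1-p)s^2=\lambda$. The first coordinate has mean $m$ and variance
$(a-m)(1+m)=\lambda$, so $\Sigma=\lambda I$. We have $E\|X\|^2=m^2+d\lambda=1$,
and all atoms other than $-e_1$ have the same norm. Hence $\|X\|=1$ a.s., and in
particular $p\ge\lambda/4$.

Let $N$ count the occurrences of $-e_1$. Taking $h=e_1$ in \eqref{eq:rn} gives
$r_n\le(1+a)N/n=rN/(np)$. Since $np\to\infty$, the ratio $N/(np)$ tends to one in
probability. Thus $\limsup\rad/\lambda\le1/(1+\sqrt{1-\beta})$.

\subsection{Example 3: A symmetric distribution}
Fix $s\in(0,1)$ with $sc<2$, and let $p=s\lambda$ and $d'=\lfloor d/\log d\rfloor$.
Let $X$ take each of the values $\pm e_j$, $j\le d'$, with probability $p/2$. With
the remaining probability $1-d'p$ let $X=(a_1\sigma_1,\ldots,a_d\sigma_d)$, where
$a_j>0$ and
\[
a_j^2=\frac{\lambda-p}{1-d'p}\quad(j\le d'),\qquad
a_j^2=\frac\lambda{1-d'p}\quad(j>d').
\]
This law is symmetric and $\Sigma=\lambda I$. It is carried by the unit ball,
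because $\sum_ja_j^2=(d\lambda-d'p)/(1-d'p)\le1$.

A given point $e_j$, $j\le d'$, is absent from the sample with probability
$(1-p/2)^n=d^{-sc/2+o(1)}$. By (F3), at least one of them is absent with
probability tending to one. Taking $h$ to be this $e_j$ gives
$r_n\le a_1+\|\mean_n\|$. Here $a_1^2\sim(1-s)\lambda$, and
$E\|\mean_n\|^2=d\lambda/n\le1/n=o(\lambda)$. Letting $s\to1\wedge(2/c)$, we obtain
$\limsup\rad_{sym}/\lambda^{1/2}\le\sqrt{(1-2/c)_+}$. This completes the proof of
Theorem \ref{thm:exact}.

\subsection{Example 4: Lipschitz bumps}
Fix $l$ and $b\in(0,1]$. Implied constants in this example depend only on $l$. Let
$P$ have density $b$ on one half of $[0,1]^l$ and $2-b$ on the other. For small
$s$, place $d\asymp s^{-l}$ disjoint balls with radius $s$ and centers $z_j$ in the
first half. Let
\[
\psi_j(x)=(s-\|x-z_j\|)_+,\qquad k(x,y)=1+\sum_{j\le d}\psi_j(x)\psi_j(y).
\]
The functions $\bm1,\psi_1,\ldots,\psi_d$ form an orthonormal basis of $\cH$, and
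we can take $L=1$. For $F=a_0+\sum_ja_j\psi_j$, the second half of the cube gives
$|a_0|\le\sqrt2\|F\|_2$ in the Lebesgue norm, and so
$\|\sum_ja_j\psi_j\|_2\le3\|F\|_2$. As $\|\psi_j\|_2^2\asymp s^{l+2}$, the smallest
Mercer eigenvalue for Lebesgue measure is $\tilde\lambda\asymp s^{l+2}$.

Taking $h=-\psi_1$ in \eqref{eq:rn} gives, for every $n$,
\[
Er_n\le P\psi_1\asymp b\,s^{l+1}\asymp b\,\tilde\lambda^{(l+1)/(l+2)} .
\]
Moreover, $r_n=0$ if one of the balls contains no sample point. Each ball has
probability $p\asymp bs^l$. By (F3), $\Pr(r_n>0)\le\exp(-de^{-2np})\le1/e$ unless
\[
n>\frac{\log d}{2p}\asymp b^{-1}\tilde\lambda^{-l/(l+2)}\log d .
\]
For fixed $q\le1/2$, the radius and the sample size in the first part of Theorem
\ref{thm:density} are therefore both of optimal order. For the second part take a
single ball, and let $\mu$ be uniform on $z_1$ and one point outside the ball. Then
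$\tilde\lambda\asymp s^2$, $Er_n\lesssim bs^{l+1}$ and $\Pr(r_n>0)\le np$. Hence
neither exponent can be improved there.

\end{document}
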